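# Kernighan–Lin Refinement at Exponentially Low Label Rates: A Sharp First-Pass Law in the Two-Class Block Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many labels one pass of the Kernighan–Lin (KL) algorithm needs. The setting is the two-class stochastic block model with diverging degree and a large but bounded signal-to-noise ratio $\lambda$. A fraction $\beta\in(0,1/2]$ of the vertices is pinned to its true labels, and the other vertices start from a random split. Letting first the number of vertices and then $\lambda$ tend to infinity, we prove that the first pass returns a partition whose overlap with the truth is
$$\Big(1-\frac{\log(1/\beta)}{2\lambda^2}\Big)_+ +o(1),$$
uniformly in $\beta$. The critical label rate of the first pass is therefore $e^{-(2+o(1))\lambda^2}$. If $\beta\ge e^{-(2-\varepsilon)\lambda^2}$, the complete algorithm attains the optimal error rate $e^{-(1+o(1))\lambda^2/2}$, up to exchanging the class names. The proof reduces the pass to a free boundary problem for a stationary Gaussian process and computes its rate of instability.

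**Keywords:** semi-supervised learning, graph partitioning, Kernighan–Lin, stochastic block model

## 1 Introduction

In graph-based semi-supervised learning, a few vertices carry labels and the edges are used to infer the rest. Laplace learning (Zhu et al., 2003) degenerates when labels are scarce, and several successful alternatives follow a continuous relaxation by a discrete step that lowers a balanced cut. Calder et al. (2020) use a threshold scheme for this step. Holtz et al. (2023) solve a quadratic program on a Stiefel manifold and then run the algorithm of Kernighan and Lin (1970).

In the experiments of Holtz et al., KL removes much of the dependence on the labels. On MNIST, accuracy before refinement ranges from 90.6% to 96.3% for one to five labels per class. After refinement it is 97.6% for one, three and five labels. They credit the ability of KL to leave poor local minima. Later theory concerns their continuous problem (Chen et al., 2024; Shu, 2026). We ask how little label information the discrete step itself can work from.

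KL is difficult to analyze. It makes a linear number of adaptive moves, each chosen by an extreme value, and it accepts moves that worsen the cut. Finding a KL-optimal bisection of a weighted graph is PLS-complete (Johnson et al., 1988). On planted bisections with edge probabilities $p>q$, the Metropolis algorithm succeeds for $p-q\ge n^{-1/6+\varepsilon}$ (Jerrum and Sorkin, 1998), and hill climbing succeeds for $p-q$ of order $n^{-1/4}$ up to logarithms (Carson and Impagliazzo, 2001). Closest in mechanism is the greedy algorithm of Condon and Karp (2001), which amplifies a small imbalance when $p-q\ge n^{-1/2+\varepsilon}$. These three results need a signal-to-noise ratio that grows polynomially in $n$.

At a large bounded ratio, Liu et al. (2024) show that Glauber dynamics at positive temperature reaches constant correlation in polynomial time. Belief propagation with few labels is studied by Zhang et al. (2014) and Kanade et al. (2016). We know of no earlier determination of the accuracy or the label requirement of KL in this regime.

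### 1.1 Contribution

We study the original pair-exchange rule with random tie-breaking, on unweighted two-class block models with diverging degree. Labeled vertices are pinned and unlabeled vertices start at random.

1. We show that the first pass asymptotically satisfies a free boundary problem. The key observation is that the labeled vertices hide the edges of any other vertex that has not yet moved.
2. For large $\lambda$ we determine the whole trajectory of the overlap. It stays near its initial value until a fraction $\log(1/\beta)/(2\lambda^2)$ of the vertices has moved, and then rises at the greatest possible speed. This gives matching success and failure statements for the first pass.
3. For large $\lambda$ and $\beta\ge e^{-(2-\varepsilon)\lambda^2}$, we show that the final output has the optimal error exponent, up to exchanging the class names.

For comparison, a vote among labeled neighbors has signal-to-noise ratio $\lambda\sqrt\beta$, so it needs $\beta$ of order $\lambda^{-2}$. Our threshold is a property of KL and not an information-theoretic limit: spectral methods need no labels to find a correlated partition when $\lambda>1$.

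Section 2 fixes the model. Section 3 derives the free boundary problem, and Section 4 gives the estimates used to solve it. Section 5 proves the main result, Theorem 9. Section 6 discusses its limits.

## 2 Preliminaries and notations

### 2.1 The block model with supervision

There are $n$ vertices with classes $z_i\in\{\pm1\}$. Of these, $m$ are labeled, half in each class. The other $N=n-m$ have independent uniform classes. Both $m$ and $N$ are even, and $m/n\to\beta\in(0,1/2]$. Put $\gamma=1-\beta$.

Given $z$, edges are independent. They have probability $p$ within a class and $q$ across classes, and $A$ is the adjacency matrix. With $\bar p=(p+q)/2\le1/2$, we assume
$$d:=n\bar p(1-\bar p)\to\infty,\qquad \frac{p-q}{2}=\frac{\lambda\sqrt d}{n},\tag{1}$$
where $\lambda>0$ is fixed. In particular $p/q\to1$.

A *bisection* is a vector $x\in\{\pm1\}^n$ with $\sum_i x_i=0$. Its *overlap* is $\mu(x)=\langle x,z\rangle/n$. The *gain* of vertex $i$ is $g_i=-x_i\sum_jA_{ij}x_j$. Exchanging vertices $i,j$ on opposite sides lowers the cut by $g_i+g_j-2A_{ij}$.

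**Algorithm 1** (KL refinement with pinned labels)

1. Set $x_i=z_i$ on the labeled vertices, which never move. Split the unlabeled vertices into two equal parts at random.
2. Make a *pass* of $N/2$ rounds. In each round, among the unlabeled vertices not yet moved in this pass, exchange the opposite pair that maximizes $g_i+g_j-2A_{ij}$. Break ties uniformly at random.
3. Return to a bisection of smallest cut seen in the pass. If the cut has strictly decreased, go to step 2. Otherwise stop.

In the first pass, time $u=2r/n$ corresponds to the end of round $r$. We write $\mu(u)$ for the overlap, interpolated linearly, so that $\mu$ is 2-Lipschitz. Gains at time $u$ are evaluated at the start of the round in progress. The *type* of vertex $i$ is the initial value $s_i=x_iz_i$.

### 2.2 The Slepian process

Fix $\delta\in(0,1/4)$ and put $U=\gamma-\delta$. Constants may depend on $\delta$. For a standard Brownian motion $W$, let
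$$Y_u=2W_{u+\delta/2}-W_1,\qquad -\delta/2\le u\le 1-3\delta/4 .$$
This process is stationary, with covariance $1-2|u-v|$ (Slepian, 1961).

A *barrier* $c$ is a function of nonnegative time with finitely many pieces, each linear or equal to $+\infty$. Single points may be pieces. Put
$$E_u(c)=\{Y_w\le c(w)\text{ for all }0\le w\le u\},\qquad S_u(c)=\mathbb P(E_u(c)).$$
For $u<0$ the event $E_u(c)$ is certain.

We use two standard facts. A Cameron–Martin shift of $W$ on $[1-\delta/4,1]$ gives, for constant $\eta$,
$$d_{\rm TV}(Y,Y+\eta)\le C|\eta|.\tag{2}$$
Hence $S_u$ is Lipschitz in the uniform norm of the barrier. Next, given $\mathcal F_v=\sigma(Y_w:w\le v)$, the remainder of $W$ is a Brownian bridge. So on an enlarged probability space,
$$Y_{v+t}=Y_v+2B_t+t\zeta,\tag{3}$$
where $B$ is a Brownian motion independent of $\mathcal F_v$, and $\zeta$ is a centered Gaussian variable of variance at most $C$.

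## 3 A Free Boundary Problem for the First Pass

In this section $\lambda$ and $\beta$ are fixed and $n\to\infty$. We use a form of the cavity method. Deleting a vertex would change the gains of its neighbors, and hence possibly the whole order of moves. We instead freeze the vertex and pool its edges with those of the labeled vertices.

Consider the side $x=+1$. Let $L$ be its $m'=m/2$ labeled vertices, and number its unlabeled vertices $1,\dots,N/2$. Break ties by independent uniform priorities attached to each round and pair. For $k\in\{0,1,2\}$, *run $k$* is the first pass with vertices $1,\dots,k$ also forbidden to move. All runs use the same graph and priorities, and run 0 is the true pass.

In any run, let $\bar g$ be the average gain of $L$. Let $i^*$ be the vertex of this side selected in the current round. Define the barrier
$$b(u)=\frac{g_{i^*}(u)-\bar g(u)}{\sqrt d}-\lambda\mu(u).$$

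Put $F=L\cup\{1,\dots,k\}$. Let $\mathcal G_k$ be generated by the priorities, the classes of all vertices except $1,\dots,k$, the edges with no endpoint in $F$, and the counts $n_j=\sum_{i\in F}A_{ij}$ for $j\notin F$. All of $F$ stays on one side, so $\mathcal G_k$ determines the moves of run $k$.

**Proposition 1 (Frozen vertices).** *In run $k\in\{1,2\}$, the functions $b$ and $\mu$ are uniformly within $o_P(1)$ of $\mathcal G_k$-measurable functions on $[0,U]$. Put*
$$Y^i=(g_i-\bar g)/\sqrt d-(1-s_i)\lambda\mu .$$
*The conditional law of $(s_i,Y^i)_{i\le k}$ given $\mathcal G_k$ converges in probability to that of $k$ uniform signs and $k$ copies of $Y$, all independent. Paths carry the uniform norm.*

*Proof.* For $j\notin F$, the number of neighbors of $j$ in $L$ is binomial with parameters $m'$ and $r_j\in\{p,q\}$. Its mass function $f$ satisfies
$$\frac{f(t-1)}{f(t)}=\frac{t}{m'-t+1}\cdot\frac{1-r_j}{r_j}.\tag{4}$$
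Since $m'r_j\asymp d$, this gives $\sum_{t\le m'}(f(t)-f(t-1))^2/f(t)=O(1/d)$.

Changing one type $s_i$ changes the mean of one Bernoulli summand of $n_j$ by $p-q$. The squared Hellinger distance between the two laws of $n_j$ is thus $O((p-q)^2/d)=O(n^{-2})$. The counts are independent given the classes, so the total is $O(1/n)$. Hence the types are asymptotically uniform and independent given $\mathcal G_k$. Now condition on them too.

Call $j\notin F$ *regular* if $|n_j-m'r_j|\le d^{2/3}$. By Chernoff's bound there are $o_P(n)$ irregular vertices, and each vertex of $F$ has $o(1)$ irregular neighbors in expectation. They can therefore be omitted from the sums below.

The vectors $(A_{ij})_{i\le k}$ are conditionally independent over $j$. Let $p_{ij}$ be the prior edge probability, $t_j=n_j/m'$, and $\mathrm{odds}(t)=t/(1-t)$. For regular $j$, by (4), the conditional odds of $A_{ij}=1$ are
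$$\frac{\mathrm{odds}(p_{ij})}{\mathrm{odds}(r_j)}\,\mathrm{odds}(t_j)\,\big(1+O(1/d)\big),$$
even given the other entry of the vector. The last factor changes the probability by $O(1/n)$. So these entries can be coupled, with $O(1)$ expected disagreements in total, to independent Bernoulli variables with means
$$t_j+(1+o(1))(p_{ij}-r_j)=t_j+(1+o(1))(s_i-1)z_j\lambda\sqrt d/n .$$
For $j\in L$ the entries keep their prior law, and the same formula holds with $t_j=r_j=p$.

Uniformly in time, $\bar g=-\sum_jx_jt_j+O_P(1)$. Also, $\mu$ depends on $s_1,\dots,s_k$ only by $O(1/n)$. This proves the first assertion. It also shows that $\sqrt d\,Y^i$ equals, up to $o_P(\sqrt d)$, the sum $-\sum_jx_j(u)\xi_{ij}$, where the $\xi_{ij}$ are the centered independent variables.

Each $\xi_{ij}$ is bounded and has variance $(1+o(1))d/n$. List the vertices in the order in which run $k$ moves them, followed by the others. This order is $\mathcal G_k$-measurable. The sum equals twice a partial sum of the variables $x_j(0)\xi_{ij}$, minus their total. The invariance principle for triangular arrays gives independent limits $2W_u-W_1$, which have the law of $Y$. $\square$

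Write $\varrho(u)=1-u/\gamma$. Note that $\varrho\ge\delta$ on $[0,U]$.

**Proposition 2 (Free boundary equations).** *Let $b^\sigma$ be the barrier of side $\sigma\in\{+,-\}$ in the true pass, and put*
$$c^\sigma=b^\sigma-\lambda\mu,\qquad \hat c^\sigma=b^\sigma+\lambda\mu,\qquad \Delta^\sigma_u=S_u(\hat c^\sigma)-S_u(c^\sigma).$$
*Uniformly on $[0,U]$, and up to errors $o_P(1)$,*
$$S_u(\hat c^\sigma)+S_u(c^\sigma)=2\varrho(u),\qquad \mu(u)=\beta+\frac\gamma2\big(\Delta_u^++\Delta_u^-\big),\qquad \mu(0)=\beta.\tag{5}$$

*Proof.* Fix $u$ and the side $+$, and consider the rounds that start by time $u$. In run $k$, put $P_k^s=S_u(b+s\lambda\mu)$ and $P_k=(P_k^+,P_k^-)$. Let $\alpha_k^s$ be $4/N$ times the number of unmoved vertices of type $s$ among $k+1,\dots,N/2$.

For $i\le k$, let $H_i^k$ be the event that, in these rounds of run $k$, no pair formed by $i$ and an available vertex of the other side beats the selected pair. It holds if $g_i<g_{i^*}-2$ in every round. It fails if $g_i>g_{i^*}+2$ in some round. By Proposition 1 and (2), for $I\subseteq\{1,\dots,k\}$ and signs $e_i$,
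$$\mathbb P\big(H_i^k\text{ and }s_i=e_i\text{ for all }i\in I\mid\mathcal G_k\big)=\prod_{i\in I}\tfrac12P_k^{e_i}+o_P(1).$$

Let $j<k$. The vertices $j+1,\dots,k$ remain unmoved in run $j$ exactly when $H^k_{j+1},\dots,H^k_k$ all hold. In that case runs $j$ and $k$ coincide up to time $u$. The free vertices of this side are exchangeable, so for every continuous $\Psi$,
$$\mathbb E\Big[\Psi(P_j)\prod_{i=j+1}^k\alpha_j^{e_i}\Big]=\mathbb E\Big[\Psi(P_k)\prod_{i=j+1}^kP_k^{e_i}\Big]+o(1).\tag{6}$$

Counting moves gives $\alpha_j^++\alpha_j^-=2\varrho(u)+o(1)$. Take $k=2$, $j\in\{0,1\}$ and $\Psi=1$ in (6), and sum over the signs. The first two moments of $P_2^++P_2^-$ tend to $2\varrho$ and $4\varrho^2$. So this sum tends to $2\varrho$ in probability. The same summation with general $\Psi$ now gives $\mathbb E\Psi(P_j)=\mathbb E\Psi(P_2)+o(1)$. Using (6) once more,
$$\mathbb E(\alpha_0^s-P_0^s)^2=\mathbb E(P_2^s)^2-2\,\mathbb E(P_1^s)^2+\mathbb E(P_0^s)^2+o(1)\to0 .$$
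Both quantities are monotone in $u$, and $\alpha_0^s$ is Lipschitz up to $O(1/n)$. The convergence is therefore uniform. The other side is symmetric.

Finally, with both sums taken over unlabeled vertices,
$$n\mu(u)=m+2\sum_{i\text{ unmoved}}s_i-\sum_is_i+O(1).$$
The last sum is $o_P(n)$, which gives (5). $\square$

## 4 Response to a Shift of the Barrier

By (5), the overlap separates two barriers by $2\lambda\mu$, and this separation produces more overlap. We must measure that response without any smoothness of the barriers. From now on $o(1)$ refers to $\lambda\to\infty$, uniformly in $\beta$, in time and in the barriers.

### 4.1 A bound for arbitrary barriers

Let $\Phi$ be the standard normal distribution function. We use the following case of the theorem of Bakry and Ledoux (1996). If $Q$ is a standard Gaussian measure conditioned on a convex set and $Z$ is 1-Lipschitz, then for $\eta\ge0$,
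$$\Phi^{-1}\big(Q(Z\le t+\eta)\big)\ge\Phi^{-1}\big(Q(Z\le t)\big)+\eta .$$

**Proposition 3 (Isoperimetric bound).** *Let $T$ be small enough and $T\le u\le U$. Suppose $\hat c\ge c$ on $[0,u]$ and $\hat c\ge c+\eta$ on $(u-T,u]$. Suppose also that some $e\in\{c,\hat c\}$ has $S_u(e)\ge\delta/2$ and $S_{u-T}(e)-S_u(e)\ge T/2$. Then, for a constant $c_0>0$,*
$$S_u(\hat c)-S_u(c)\ge c_0T\min\{1,\eta\sqrt{\log(1/T)}\}.$$

*Proof.* Let $Q$ be the law conditioned on the convex event $E_{u-T}(e)$, and let $Z=\sup_{(u-T,u]}(Y-e)$. Each $Y_w$ has variance one, so the Bakry–Ledoux inequality applies after approximation by finitely many times.

Write $Q(Z\le0)=\Phi(y)$. The hypotheses give $|y|\le y_T:=\Phi^{-1}(1-T/2)$, and $y_T\asymp\sqrt{\log(1/T)}$. By decreasing $\eta$ we may assume $\eta\le1/y_T$.

If $e=c$, the difference to be bounded is at least
$$\tfrac\delta2\,Q(0<Z\le\eta)\ge\tfrac\delta2\big(\Phi(y+\eta)-\Phi(y)\big).$$
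If $e=\hat c$, it is at least
$$\tfrac\delta2\,Q(-\eta<Z\le0)\ge\tfrac\delta2\big(\Phi(y)-\Phi(y-\eta)\big).$$
Both brackets are at least $\eta\,\Phi'(y_T+1/y_T)\ge\eta Ty_T/C$. $\square$

### 4.2 A monotone reference barrier

Put $\kappa=\lambda^{-48}$ and $t_k=k\kappa$ for $k\ge1$. The *reference barrier* $\bar b$ equals $\ell_k$ at $t_k$ and $+\infty$ elsewhere. The values $\ell_k$ are chosen successively so that $S_{t_k}(\bar b)=1-t_k$. They exist and are unique because the finite-dimensional laws of $Y$ have positive densities. Let $\ell(u)$ be the value at the first grid time that is at least $u$.

Call $u$ *flat* if $u\ge1/\log\lambda$ and
$$\ell(u-\lambda^{-3/2})-\ell(u+\lambda^{-3/2})\le\frac1{\lambda\log\log\lambda}.$$
Divide $[0,U]$ into *blocks* of length $\lambda^{-1}(\log\lambda)^{-1/4}$, the last possibly shorter. A block is *good* if all its points are flat, and *bad* otherwise.

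**Proposition 4 (Flatness).** *The function $\ell$ is nonincreasing. The bad blocks have total length $o(1)$.*

*Proof.* Suppose $\ell_1\ge\dots\ge\ell_k$. By stationarity,
$$\mathbb P\big(Y_{t_j}\le\ell_j\ \forall j\le k,\ Y_{t_{k+1}}>\ell_k\big)\le\mathbb P\big(Y_{t_{j+1}}\le\ell_j\ \forall j<k,\ Y_{t_{k+1}}>\ell_k\big)=\kappa .$$
Hence $\ell_{k+1}\le\ell_k$.

We have $1-t_k\le\Phi(\ell_k)$ and, by monotonicity, $t_k\le\mathbb P(\max Y>\ell_k)$. Thus $-C\le\ell(u)\le C\sqrt{\log(2/u)}$. After time $1/(2\log\lambda)$, the total decrease of $\ell$ is at most $C\sqrt{\log\log\lambda}$.

A maximal $2\lambda^{-3/2}$-separated set of non-flat times in $[1/\log\lambda,U]$ therefore has at most $C\lambda(\log\log\lambda)^{3/2}$ points. Each accounts for at most two bad blocks. $\square$

Call $c$ *balanced up to $u$* if $|S_w(c)-(1-w)|\le\kappa$ for $0\le w\le u$. The reference barrier is balanced. The next proposition is a quantitative form of the uniqueness argument of Loynes (1970).

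**Proposition 5 (Stability).** *If $c$ is balanced up to $u\le U$, then $\mathbb P\big(E_u(c)\,\triangle\,E_u(\bar b)\big)\le C\kappa^{1/8}=C\lambda^{-6}$.*

*Proof.* Split $[0,u]$ into $J=\lceil\kappa^{-3/4}\rceil$ equal intervals, and put $\rho=\kappa^{1/4}$. The oscillation of $Y$ on a given interval exceeds $\rho$ with probability at most $\pi_0=C\exp(-\kappa^{-1/4}/C)$.

By averaging, we can choose $\eta\in[0,\kappa^{1/8}]$ so that the infima of $c$ and $b'=\bar b+\eta$ are finite and within $\rho$ of each other on at most $2J\kappa^{1/8}$ intervals.

Let $f_j$ and $f_j'$ be the probabilities of first crossing $c$ and $b'$ in interval $j$. Balance and (2) give
$$\sum_j|f_j-f_j'|\le4\kappa J+C\eta\le C\kappa^{1/8}.$$
At the end of interval $j$, put $D_j=\mathbb P(E(c)\setminus E(b'))$ and $D_j'=\mathbb P(E(b')\setminus E(c))$, with $D_0=D_0'=0$. The increment of $D_j-D_j'$ is $f_j'-f_j$. There are three cases.

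- If $\inf c\le\inf b'-\rho$, a path of oscillation at most $\rho$ that stays below $c$ on the interval also stays below $b'$. So $D_j\le D_{j-1}+\pi_0$.
- If $\inf b'\le\inf c-\rho$, then likewise $D_j'\le D_{j-1}'+\pi_0$. So $D_j\le D_{j-1}+\pi_0+|f_j-f_j'|$.
- Otherwise we use $D_j\le D_{j-1}+f_j'\le D_{j-1}+1/J+2\kappa+|f_j-f_j'|$.

Summing gives $D_J\le C\kappa^{1/8}$, and then the same bound for $D_J'$. By (2), replacing $b'$ with $\bar b$ costs at most $C\eta$. $\square$

### 4.3 Linear response

Fix $K>0$. A *profile* is a Lipschitz function $\phi\ge0$ on $\mathbb R$ that vanishes outside $[0,K+1]$. Put $\phi_u(w)=\phi(K+\lambda^2(w-u))$.

**Proposition 6 (Linear response).** *Fix $K$ and $\phi$. Let $c$ be balanced up to $u\le U$, let $0<\theta\le\lambda^{-4}$, and put*
$$\mathcal R=\frac\lambda\theta\big(S_u(c+\theta\phi_u)-S_u(c)\big).$$
*Then $\mathcal R\le CK\|\phi'\|_2+o(1)$, with $C$ independent of $K$ and $\phi$. If $u$ is flat, then*
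$$\mathcal R=R(\phi)+o(1),\qquad R(\phi):=\int_0^K\frac{\phi(s)\,ds}{\sqrt{2\pi(K-s)}} .$$

*Proof.* Apply (3) at $v=u-K/\lambda^2$. Put
$$\tilde B_s=\lambda B_{s/\lambda^2},\qquad M_s=\max_{[0,s]}\tilde B,\qquad I=\tfrac12\int\phi'\,d\tilde B .$$
These variables are independent of $\mathcal F_v$. Since $\int\phi'=0$, the Cameron–Martin formula reads
$$S_u(c+\theta\phi_u)=\mathbb E\Big[1_{E_u(c)}\exp\big(-\theta\lambda I-\tfrac12\theta^2\lambda^2\,\mathbb EI^2\big)\Big].$$
Expanding the exponential gives $\mathcal R=-\lambda^2\mathbb E[1_{E_u(c)}I]+O(\theta\lambda^3)$. By Proposition 5 and Cauchy–Schwarz, replacing $c$ with $\bar b$ costs $O(1/\lambda)$. Write $\bar E_w=E_w(\bar b)$. As $\mathbb E[1_{\bar E_v}I]=0$, we obtain
$$\mathcal R=\lambda^2\,\mathbb E\big[1_{\bar E_v\setminus\bar E_u}I\big]+o(1).\tag{7}$$
Events of superpolynomially small probability do not affect this expression. We therefore discard the events on which $|\zeta|$, or $M_s$ for a fixed $s$, exceeds $\log\lambda$.

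Put $X=\lambda(\ell(u)-Y_v)$ and $G_\lambda(x)=\lambda^2\,\mathbb P(\bar E_v,\ X\le x)$. We claim that for large $\lambda$,
$$G_\lambda(x)\le C(K+x^2),\qquad 0\le x\le\sqrt\lambda .\tag{8}$$
Let $t$ be the first grid time that is at least $u+x^2/\lambda^2$, and let $s=\lambda^2(t-v)=K+x^2+o(1)$. If $X\le x$ and $\tilde B_s>\sqrt s$, then (3) gives $Y_t>\ell(u)\ge\ell(t)$. By independence,
$$(1-\Phi(1))\,G_\lambda(x)\le\lambda^2\,\mathbb P(\bar E_v\setminus\bar E_t)+o(1)\le s+o(1).$$
This proves (8).

By monotonicity of $\ell$, a crossing in $(v,u]$ forces $X\le2M_K+o(1)$. So (7) and (8) give
$$\mathcal R\le C\,\mathbb E\big[(K+M_K^2)|I|\big]+o(1)\le CK\|\phi'\|_2+o(1).$$

Now take any sequence of flat times with $\lambda\to\infty$. By (8) and Helly's theorem, pass to a subsequence on which $G_\lambda$ converges to a monotone function $G$ at its continuity points in $(0,\infty)$.

Fix $s>0$. On $(v,v+s/\lambda^2]$ the grid values of $\bar b$ are $\ell(u)+o(1/\lambda)$, and the rescaled mesh is $\lambda^{-46}$. Within $\bar E_v$, and up to negligible events, the event of a crossing in this interval thus lies between the two events $\{X\le2M_s\mp o(1)\}$. Its probability is $(s+o(1))/\lambda^2$ by construction. Dominated convergence yields
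$$\mathbb E\,G(2M_s)=s\qquad\text{for all }s>0 .$$
At an independent exponential time of rate $a^2/2$, the Brownian maximum is exponential with rate $a$. Therefore $\int_0^\infty G(2y)\,ae^{-ay}\,dy=2/a^2$ for all $a>0$. Uniqueness of Laplace transforms gives $G(2y)=y^2$.

The same sandwich in (7) now gives $\mathcal R\to\mathbb E[IM_K^2]$. By Gaussian integration by parts this equals $\mathbb E[M_K\phi(\tau)]$, where $\tau$ is the time of the maximum on $[0,K]$. The pair $(M_K,\tau)$ has the classical density
$$\frac{y\,e^{-y^2/(2s)}}{\pi s^{3/2}\sqrt{K-s}},\qquad y>0,\ 0<s<K .$$
Multiplying by $y\phi(s)$ and integrating gives $R(\phi)$. $\square$

For $\phi(s)$ close to $e^{-\omega(K-s)}$ and large $K$, the quantity $2R(\phi)$ is close to $\sqrt{2/\omega}$. This equals one at $\omega=2$, which is the source of the exponent $2\lambda^2$.

## 5 Analysis of KL Refinement

Put
$$u_*=\frac{\log(1/\beta)}{2\lambda^2},\qquad \epsilon_0=\beta\lambda^{-2}.$$
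For fixed $\lambda$ and $\beta$, the equations (5) hold with errors at most $\epsilon_0$ with probability tending to one. Propositions 7 and 8 are deterministic consequences of this event.

As long as $\mu\ge0$ we have $\Delta^\sigma\ge0$, and hence $\mu\ge\beta-\epsilon_0$. By continuity, on all of $[0,U]$,
$$\mu\ge\beta/2,\qquad 0\le\Delta^\sigma\le4\mu .\tag{9}$$
Also $\mu(0)\le2\beta$. Let $u_1$ and $u_2$ be the first times in $[0,U]$ at which $\mu\ge\lambda^{-50}$ and $\mu\ge\lambda^{-1/2}$, respectively. Each is set to $U$ if there is no such time.

### 5.1 Amplification of the labels

**Proposition 7 (Escape time).** *We have $u_2=\min\{u_*,U\}+o(1)$.*

*Proof. Step 1: two rough bounds.* Let $T\ge2\lambda^{-2}$ be small and let $T\le u\le u_2$. By (5) and (9), Proposition 3 applies on both sides. So for a constant $c_1>0$,
$$\mu\ge a\text{ on }[u-T,u]\quad\Longrightarrow\quad\mu(u)\ge c_1T\min\{1,\lambda a\sqrt{\log(1/T)}\}.\tag{10}$$
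Take $T_0=C_1/(\lambda\sqrt{\log\lambda})$ with $C_1$ large. For $T=T_0$, the conclusion of (10) gives $\mu(u)\ge\min\{2a,c_1T_0\}$. Note that $T_0$ is a vanishing fraction of the block length.

If $u_1=0$, then $\beta\ge\lambda^{-50}/2$ and $u_*=o(1)$, and we go directly to Step 4. Otherwise $\beta\le2\lambda^{-50}$, and (5) and (9) show that both $c^\sigma$ are balanced up to $u_1$.

Let $0\le v\le u\le u_1$, and let $g\ge0$ satisfy $g\ge2\lambda\mu$ on $[v,u]$. A path in $E_u(\hat c)\setminus E_u(c)$ lies in $E_v(\hat c)\setminus E_v(c)$ or in $E_u(c+g)\setminus E_u(c)$. Hence
$$\mu(u)\le\mu(v)+2\epsilon_0+\max_\sigma\big(S_u(c^\sigma+g)-S_u(c^\sigma)\big).\tag{11}$$

Suppose $u-v\le k_0/\lambda^2$. Take $K=2k_0$ and the trapezoidal profile equal to one on $[k_0,2k_0]$. Use $g=\theta\phi_u$ with $\theta=2\lambda\max_{[v,u]}\mu$. Here $K\|\phi'\|_2\le C\sqrt{k_0}$. So for a small constant $k_0$, Proposition 6 bounds the last term of (11) by $\frac12\max_{[v,u]}\mu$. Applying this at a maximizing time gives $\max_{[v,u]}\mu\le3\mu(v)$. By iteration,
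$$\mu(u)\le3e^{C_2\lambda^2(u-v)}\mu(v),\qquad 0\le v\le u\le u_1 .\tag{12}$$

*Step 2: growth at every rate $\omega<2$.* Fix $\omega\in(0,2)$. Remove the last $T_0$ of each good block, and let $\mathcal T$ be the union of what remains of the good blocks. By Proposition 4, $|\mathcal T\cap[0,u]|=u-o(1)$. We claim that on $[0,u_1]$,
$$\mu(u)>h(u):=\tfrac\beta4\exp\big(\omega\lambda^2|\mathcal T\cap[0,u]|\big).$$
Otherwise let $u$ be the first time of equality. By (9), $u\ge1/\log\lambda$.

If $u$ is in a bad block, then $h$ is constant on $[u-T_0,u]$. Since $h(u)\le\lambda^{-50}$, (10) gives $\mu(u)\ge2h(u)$, a contradiction.

If $u$ is in a good block, we use $\mu(w)\ge h(u)e^{-\omega\lambda^2(u-w)}$ for $w\le u$. Because $\omega<2$, there are $K$ and $\phi$, depending only on $\omega$, with $\phi(s)\le e^{-\omega(K-s)}$ on $[0,K]$ and $2R(\phi)>1$. Proposition 6 with $\theta=2\lambda h(u)$, together with (5), gives
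$$\mu(u)\ge\gamma\,\big(2R(\phi)-o(1)\big)h(u)>h(u),$$
again a contradiction.

Thus $h(u_1)\le1$, that is, $u_1\le2u_*/\omega+o(1)$.

*Step 3: no growth at a rate $\omega>2$.* Fix $\omega>2$. Take $\phi(s)=e^{-\omega(K-s)}$ on $[1,K]$, with linear pieces on $[0,1]$ and $[K,K+1]$. For large $K$,
$$e^{-\omega(K-1)}+2R(\phi)<1 .$$
Consider a good block that starts at $w_0\le u_1$. We claim that on this block, up to time $u_1$,
$$\mu(u)<h(u):=4e^{C_2K}\mu(w_0)\,e^{\omega\lambda^2(u-w_0)} .$$
For $u\le w_0+K/\lambda^2$ this follows from (12). At a later first time of equality, apply (11) with $v=u-(K-1)/\lambda^2$ and $g=2\lambda h(u)\phi_u$. Since $\epsilon_0=o(h(u))$, Proposition 6 gives
$$\mu(u)\le\big(e^{-\omega(K-1)}+2R(\phi)+o(1)\big)h(u)<h(u).$$
This contradiction proves the claim.

On bad blocks we use (12). They have total length $o(1)$, and there are $o(\lambda^2)$ blocks in all. Multiplying over blocks gives
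$$\mu(u_1)\le2\beta\exp\big((\omega u_1+o(1))\lambda^2\big).$$
So either $u_1=U$ or $u_1\ge2u_*/\omega-o(1)$. Letting $\omega\to2$ here and in Step 2 gives $u_1=\min\{u_*,U\}+o(1)$.

*Step 4: from $u_1$ to $u_2$.* We may assume $u_1<U$, so that $\mu(u_1)\ge\lambda^{-50}$. On the interval of length $T_0$ that ends at $\max\{u_1,T_0\}$,
$$\mu\ge\exp\big(-C\lambda/\sqrt{\log\lambda}\big).$$
If $u_1\ge T_0$, this is (12). If $u_1<T_0$, then (12), or the equality $u_1=0$, bounds $\mu(0)$ and hence $\beta$ from below, and we use (9).

Suppose $\mu\ge a$ on an interval of length $T_0$, with $2a\le c_1T_0$. By (10) and continuity, $\mu\ge2a$ from the end of that interval until $u_2$. After $C\lambda/\sqrt{\log\lambda}$ such doublings, the lower bound reaches $c_1T_0/2$. These doublings take time $C/\log\lambda$.

If $u_2$ has not occurred after a further time $T=\lambda^{-1/3}$, then (10) gives $\mu\ge\lambda^{-1/3}/C>\lambda^{-1/2}$, which is impossible. Hence $u_2=u_1+o(1)$. $\square$

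### 5.2 The trajectory and the output

**Proposition 8 (Trajectory).** *Uniformly on $[0,U]$,*
$$\mu(u)=\beta+2\min\{(u-u_*)_+,\ \gamma-u\}+o(1).$$

*Proof.* If $u_2>0$, both sides are $o(1)$ on $[0,u_2]$. So assume $u_2<U$ and $u\ge u_2$. We have $\Delta^\sigma_{u_2}=o(1)$, by (9) if $u_2>0$ and by (5) if $u_2=0$. Put
$$\Theta_u^\sigma=\min\{\Delta_{u_2}^\sigma+2(u-u_2)/\gamma,\ 2\varrho(u)\}\ge\Delta^\sigma_{u_2}.$$
Up to an error $\epsilon_0$, the quantity $\Delta_u^\sigma$ equals both $2S_u(\hat c^\sigma)-2\varrho(u)$ and $2\varrho(u)-2S_u(c^\sigma)$. Survival probabilities are nonincreasing and nonnegative, so $\Delta_u^\sigma\le\Theta_u^\sigma+2\epsilon_0$.

Let $\eta=\mathbb P(\max|Y|>\sqrt\lambda/2)\le Ce^{-\lambda/C}$. Suppose that $\mu\ge\lambda^{-1/2}/2$ on $[u_2,u]$. Either $S_u(c^\sigma)\le\eta$, or $c^\sigma\ge-\sqrt\lambda/2$ on $[0,u]$. In the second case $\hat c^\sigma\ge\sqrt\lambda/2$ on $[u_2,u]$, so $S_u(\hat c^\sigma)\ge S_{u_2}(\hat c^\sigma)-\eta$. In both cases,
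$$\Delta_u^\sigma\ge\Theta_u^\sigma-2\eta-2\epsilon_0 .$$
This gives $\mu(u)\ge\mu(u_2)-2\eta-4\epsilon_0>\lambda^{-1/2}/2$. By continuity the supposition holds up to $U$. Thus $\Delta^\sigma=\Theta^\sigma+o(1)$, and (5) and Proposition 7 finish the proof. $\square$

**Theorem 9 (Label threshold of KL).** *For every $\varepsilon>0$ there is $\lambda_0$ with the following property. Fix $\lambda\ge\lambda_0$ and $\beta\in(0,1/2]$, and put $u_*=\log(1/\beta)/(2\lambda^2)$. Run Algorithm 1 on the model of Section 2.1. With probability tending to one as $n\to\infty$:*

*(a) Throughout the first pass,*
$$\big|\mu(u)-\beta-2\min\{(u-u_*)_+,\ 1-\beta-u\}\big|\le\varepsilon .$$

*(b) The bisection returned by the first pass has overlap within $\varepsilon$ of $(1-u_*)_+$.*

*(c) If $u_*\le1-\varepsilon$, the final output misclassifies at most $n\,e^{-(1-\varepsilon)\lambda^2/2}$ unlabeled vertices, up to exchanging the class names.*

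*Proof.* For (a), take $\delta<\varepsilon/10$ and apply Propositions 2 and 8 on $[0,U]$. Both functions of $u$ are 2-Lipschitz, which covers the rest of the pass.

The maximum of the limiting trajectory is $\max\{\beta,1-u_*\}$. If $\beta>1-u_*$, then $u_*>1/2$ and $\beta<e^{-\lambda^2}$. So this maximum is always $(1-u_*)_++o(1)$. By Proposition 10(i) in the appendix, the squared overlap of the returned bisection is within $8/\lambda$ of the largest one visited. The limiting trajectory is nonnegative, so (a) with a smaller tolerance gives (b).

For (c), let $x$ be the final output, and let $\rho$ be as in Proposition 10(ii). The cut never increases between passes. So (b) and Proposition 10(i) give
$$|\mu(x)|\ge1-u_*-o(1)\ge\varepsilon/2 .$$
No exchange of unlabeled vertices improves $x$, so Proposition 10(ii) gives $\rho=o(1)$. If $\beta\ge1/\lambda$, then $u_*=o(1)$. If $\beta<1/\lambda$, we use $|\mu(x)|\ge1-2\rho-2\beta$. In both cases $|\mu(x)|=1-o(1)$. A second application of Proposition 10(ii) proves (c). $\square$

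The exponent in (c) cannot be improved. Even when the classes of all other vertices are revealed, a vertex is misclassified with limiting probability $\Phi(-\lambda)$. See Zhang and Zhou (2016) for the minimax rate.

## 6 Conclusion

In the two-class block model with diverging degree and large bounded $\lambda$, the first KL pass multiplies a weak label signal by $e^{(2+o(1))\lambda^2u}$ while moving a fixed fraction $u$ of the vertices, until the signal saturates. This determines both the critical label rate and the accuracy of the pass. It also shows that a pass stopped before time $u_*$ gains almost no accuracy, however much it has lowered the cut.

The failure statement covers only the first pass, and later passes may lower the threshold. We treat two classes and a random start, not the multi-class procedure or the Stiefel initialization of Holtz et al. We also do not prove that (5) determines a unique trajectory at fixed $\lambda$, which would give exact accuracy curves at every signal strength.

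## Appendix A. Additional Proofs

**Proposition 10 (Uniform cut estimates).** *For fixed $\lambda$ and $\beta$, the following hold with probability tending to one.*

*(i) If two bisections satisfy $\mathrm{cut}(x')\le\mathrm{cut}(x)$, then $\mu(x')^2\ge\mu(x)^2-8/\lambda$.*

*(ii) Let $x$ be a bisection that agrees with the labels and admits no improving exchange of unlabeled vertices. Choose $z'\in\{z,-z\}$ with $\langle x,z'\rangle\ge0$. If $x$ and $z'$ differ on $\rho n$ unlabeled vertices, then*
$$\rho\le\exp\Big(2-\frac{\lambda^2\mu(x)^2}{2+2\rho}\Big).$$

*Proof.* Here $o(1)$ refers to $n\to\infty$. Condition on $z$. We may assume $|\sum_iz_i|\le n^{2/3}$.

For (i), the mean of $\mathrm{cut}(x)$ is a constant minus $\lambda\mu(x)^2n\sqrt d/4$. Its variance is $(1+o(1))nd/4$. By Bernstein's inequality, a deviation of $n\sqrt d$ has probability at most $2e^{-(2-o(1))n}$. A union bound over at most $2^n$ bisections proves (i).

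For (ii), let $D$ be the set of unlabeled vertices on which $x\ne z'$. The bisection and the labeled set are balanced, so $|\sum_{i\in D}x_i|\le n^{2/3}$. Delete at most $n^{2/3}$ vertices of $D$ to obtain a set $D'$ with equally many vertices on each side. Stability gives $g_i+g_j\le2$ for each opposite pair in $D'$. Hence
$$\sum_{i\in D'}g_i\le n .$$

The triple $(z',D,D')$ determines $x$. For a fixed triple, this sum has mean $(\rho\lambda|\mu(x)|+o(1))n\sqrt d$ and variance $(\rho+\rho^2+o(1))nd$. Each edge has a coefficient of absolute value at most two.

A violation of (ii) forces $\rho\ge e^{-\lambda^2}$. In this range, Bernstein's inequality bounds the probability of the last display by
$$\exp\Big(-n\,\frac{\rho\lambda^2\mu(x)^2}{2+2\rho}+o(n)\Big).$$
For a violating triple this is at most $\exp(-n\rho\log(e^2/\rho)+o(n))$. There are at most $\exp(n\rho\log(e/\rho)+o(n))$ triples with a given $\rho$. A union bound over triples and over the at most $n$ values of $\rho$ completes the proof. $\square$
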